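# Fixed-Width Stopping Rules for Stochastic Programs: Finite-Sample Coverage and Bounds on the Sample Size

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bayraksan and Pierre-Louis showed that their fixed-width sequential procedure returns an $\epsilon$-optimal solution with probability tending to one as $\epsilon\downarrow0$, provided that sampling approximations eventually yield exactly optimal solutions. We remove this proviso and obtain a guarantee at each fixed $\epsilon$, by assessing candidates with randomly reweighted sampling problems. We assume i.i.d. sampling, a compact feasible set, continuous costs, and an envelope for cost differences with a finite moment of order above one. The asymptotic guarantee then needs no problem constants. If a tail bound on the envelope is known, the output is $\epsilon$-optimal with probability at least $1-\alpha$ for every $\epsilon$ and $\alpha$. If cost differences have a known uniform bound, the expected sample size is bounded, apart from an iterated logarithm, by the sum of two terms: a critical sample size for reweighting, and a variance term times $\log(1/\alpha)$. We prove lower bounds of both kinds for every valid rule. The first holds, with slack in its parameters, on random programs generated from the given one. The second holds at the given program under a nondegeneracy condition. For finite programs with bounded costs, and for polyhedral programs with finitely many scenarios, a unique optimum keeps the expected sample size bounded as $\epsilon\downarrow0$.

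**Key words.** Stochastic programming; Monte Carlo sampling; stopping rules; Bayesian bootstrap; lower bounds

## 1 Introduction

Our subject is the stochastic program
$$z^*=\min_{x\in X}Ef(x,\xi),\tag{SP}$$
where $\xi$ has distribution $P$ on a set $\Xi$ of admissible scenarios. Independent observations $\xi^1,\dots,\xi^n$ give the sampling problem
$$\min_{x\in X}\frac1n\sum_{i=1}^nf(x,\xi^i).\tag{SP$_n$}$$
We fix an optimal solution $x^*$ of (SP) and write $\mu_x=Ef(x,\xi)-z^*$ for the optimality gap of $x$.

The fully sequential procedure (FSP) of Bayraksan and Pierre-Louis [6] solves (SP$_n$) for increasing $n$. It stops when the width of a confidence interval on the gap, plus an inflation factor $h(n)$, is at most $\epsilon$. Its analysis rests on the following assumption:

(A1) With probability one (w.p.1), for all large $n$, every solution of (SP$_n$) solves (SP).

The main result, [6, Theorem 3], says that under (A1) the probability of returning an $\epsilon$-optimal solution tends to one as $\epsilon\downarrow0$. It also says that FSP stops w.p.1 if its estimators are uniformly consistent. This gives no guarantee at the value of $\epsilon$ actually used, and (A1) typically fails for smooth objectives. Moreover, with $h(n)=1/\sqrt n$ and the schedules and estimators of [6, Proposition 6], the sample size grows like $\epsilon^{-2}$ even when the optimum is unique.

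In this paper we replace (A1) by the following conditions:

(B1) $X$ is a compact metric space, $f(\cdot,\xi)$ is continuous, $f(x,\cdot)$ is measurable and integrable, and sampling is i.i.d.

(B2) $|f(x,\xi)-f(y,\xi)|\le L(\xi)\rho(x,y)$ for all $x,y,\xi$, where $EL^p<\infty$ for some $p>1$. The function $\rho\ge0$ is known, continuous and symmetric, and satisfies the triangle inequality.

The choice $\rho\equiv1$ is allowed, so (B2) does not require Lipschitz continuity. For the results on sample sizes we assume more:

(B3) Condition (B2) holds with $L\equiv1$.

We keep the structure of FSP and change its interval estimator. Our results are as follows.

- **Coverage (Theorem 5).** Under (B1) and (B2), both conclusions of [6, Theorem 3] hold without (A1). If a tail bound on $L$ is known, coverage is at least $1-\alpha$ for every $\epsilon$.
- **Upper bound (Theorem 6).** Under (B1) and (B3), for each $\theta\in(0,1)$, the expected sample size is at most
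$$2\nu_{\theta\epsilon/3}(1-\theta)+C_\theta V_\epsilon\big[\log(1/\alpha)+\log\log(16V_\epsilon)\big].$$
Here $V_\epsilon$ measures the variability of cost differences relative to gaps. Roughly, $\nu_\epsilon(1)$ is the sample size at which $x^*$ remains $\epsilon$-optimal after a random reweighting of the sample.
- **Lower bounds (Theorem 8).** Under (B1) and (B3), every valid rule needs order $V_\epsilon\log(1/\alpha)$ observations at $P$, given a nondegeneracy condition. When $\nu_\epsilon(1+\theta)$ exceeds a constant multiple of $V_\epsilon$, every valid rule also needs order $\nu_\epsilon(1+\theta)$ observations on random programs generated from $P$.

None of the three theorems assumes convexity, smoothness, a growth condition or a unique optimum. The price is that each iteration solves many weighted sampling problems. The non-i.i.d. sampling schemes permitted in [6] are not covered.

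Several lines of work are related. The sequential procedures in [5, 17, 18] have asymptotic guarantees, and [18] again relies on (A1). Gap intervals based on bagging [15] are also asymptotic. Guigues, Juditsky and Nemirovski [12] give finite-sample bounds on the optimal value of a convex program at a fixed sample size. Aolaritei and Jordan [1] and Aolaritei, Lévy, Bach and Jordan [2] give stopping rules that are valid in finite samples. Those rules apply to stochastic gradient iterates and certify the gap under convexity and strong convexity, respectively.

The closest upper bounds that we know are Koltchinskii's data-dependent excess risk bounds for bounded losses [14]. They use local Rademacher complexities and have a form comparable to Theorem 6. Computing them requires optimizing averages with weights of both signs, which destroys convexity. Our scenario weights are nonnegative. We are not aware of an earlier lower bound of the kind in Theorem 8(ii) for arbitrary $f$ and $P$.

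We borrow several ideas. The weights are those of Rubin's Bayesian bootstrap [19]. Their finite-sample calibration for a single mean was conjectured by Gaffke [10] and proved by Vlassis and Thomas [21]. Bounding a gap estimator from below by inserting $x^*$ is the device of Bayraksan and Morton [4]. Normalizing deviations by gaps is standard in the theory of ratio-type empirical processes [11]. Given these ideas, coverage has a short proof, and most of our work concerns sample sizes.

Section 2 constructs the interval estimator, and §3 proves two results on weighted maxima. The procedure is analyzed in §4. Lower bounds are in §5, and §6 concludes.

## 2 Interval Estimation of the Optimality Gap by Reweighting

Let $\omega_0,\omega_1,\dots,\omega_n$ be independent exponential variables with mean one, independent of the observations. Put $D_i=\omega_i/\sum_{j=0}^n\omega_j$, so that $D$ is uniform on the simplex. We use the following result, which is also stated as [16, Theorem 2.1].

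**Theorem 1 ([21])** *Let $Y_1,\dots,Y_n$ be independent nonnegative variables with $EY_i\le1$, independent of $D$. Let $\pi(Y)=\Pr(\sum_{i=1}^nD_iY_i\le1\mid Y)$. Then $\Pr(\pi(Y)\le u)\le u$ for all $u\in[0,1]$.*

Given $x\in X$ and parameters $\tau,\delta\ge0$, define
$$G(x;D)=\max_{y\in X}\Big\{(\tau D_0+\delta)\rho(x,y)+\sum_{i=1}^nD_i\big[f(x,\xi^i)-f(y,\xi^i)\big]\Big\}.\tag{1}$$
The weight $D_0$ represents an unfavorable scenario that has not been observed. Draw $R$ independent copies of $D$, keeping the same observations, and let $U(x)$ be the largest of the $R$ values of (1). Taking $y=x$ shows that $U(x)\ge0$. Our interval is $[0,U(x)]$.

When $\rho$ is constant, (1) is a sampling problem with unequal scenario probabilities. When $X$ is binary and $\rho$ is a multiple of the Hamming distance, it has an additional linear cost. When $\rho$ is a multiple of the maximum norm on $\mathbb R^d$, it splits into $2d$ problems with additional linear costs.

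**Proposition 2** *Assume (B1) and (B2), and let $\delta\ge E(L-\tau)_+$. For every $x\in X$ and all $n,R\ge1$,*
$$\Pr\big(U(x)<\mu_x\big)\le\frac1{R+1}.$$

**Proof.** Let $r=\rho(x,x^*)$, $d_i=f(x,\xi^i)-f(x^*,\xi^i)$ and $T_i=(\tau r-d_i)_+$. Since $d_i\le L(\xi^i)r$,
$$ET_i=\tau r-\mu_x+E(d_i-\tau r)_+\le(\tau+\delta)r-\mu_x=:t.$$
Setting $y=x^*$ in (1) and using $d_i\ge\tau r-T_i$ gives
$$G(x;D)\ge(\tau+\delta)r-\sum_{i=1}^nD_iT_i.$$
Hence $G(x;D)<\mu_x$ implies $\sum_iD_iT_i>t$. If $t=0$, then $T_i=0$ w.p.1 and this event is null. Otherwise, apply Theorem 1 to $Y_i=T_i/t$. The $R$ replications are independent given the observations, so
$$\Pr(U(x)<\mu_x)\le E(1-\pi(Y))^R\le\int_0^1(1-u)^R\,du=\frac1{R+1}.\qquad\blacksquare$$

Thus nine replications on one sample give a 90% interval at any sample size. Replacing (1) by an upper bound, such as one from a relaxation, preserves coverage.

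## 3 Randomly Weighted Maxima

In this section $\{g_x\}$ is a family of functions on $\Xi$ that depend continuously on an index $x$ in a compact metric space. The family contains the zero function, and for some $V>0$,
$$Eg_x(\xi)=0,\qquad|g_x|\le V,\qquad Eg_x(\xi)^2\le V.$$
Since $(1-y)^{-1}\le1+y+2y^2$ for $y\le1/2$, we have
$$Ee^{\lambda\omega_1g_x(\xi)}=E\big(1-\lambda g_x(\xi)\big)^{-1}\le e^{2V\lambda^2},\qquad|\lambda|\le\frac1{2V}.\tag{2}$$

**Lemma 3** *The function $\Phi(a)=E\exp\big(\max_x\sum_{i=1}^na_ig_x(\xi^i)\big)$ is nondecreasing in each coordinate on $[0,\infty)^n$.*

**Proof.** The function $\Phi$ is convex in $a_i$. By Jensen's inequality in $\xi^i$, it is minimized over $a_i$ at $a_i=0$. ■

The next lemma adapts the entropy argument of Bousquet [8] to unbounded exponential weights. We need a version that involves only the one-sided maximum and loses no factor of $\log n$.

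**Lemma 4** *Let $Z=\max_x\sum_{i=1}^n\omega_ig_x(\xi^i)$, and suppose $EZ\le2n$. Then $\operatorname{Var}Z\le20nV$ and*
$$\log Ee^{\lambda(Z-EZ)}\le48nV\lambda^2,\qquad0\le\lambda\le\frac1{32V}.\tag{3}$$

**Proof.** Let $Z_i$ be the maximum with the $i$th term deleted, and put $\Delta_i=Z-Z_i$. Evaluating each $Z_i$ at a maximizer for $Z$ shows that $\sum_i\Delta_i\le Z$.

Fix $i$, and let $E'$ denote expectation over $(\omega_i,\xi^i)$ only. Let $x'$ be a maximizer for $Z_i$, and set
$$Y=\omega_ig_{x'}(\xi^i),\qquad W=\Delta_i-Y.$$
Then $W\ge0$, $E'Y=0$ and $E'Y^2\le2V$. In particular, $E'\Delta_i=E'W\ge0$.

As a function of $\omega_i$, the variable $W$ vanishes at zero and is $2V$-Lipschitz. Integration by parts against the exponential density gives $E'W^j\le2Vj\,E'W^{j-1}$ for $j\ge2$. Therefore
$$E'W^j\le j!\,(2V)^{j-1}E'\Delta_i.\tag{4}$$
It follows that $E'\Delta_i^2\le2E'Y^2+2E'W^2\le4V+8VE'\Delta_i$. The Efron–Stein inequality [7, Theorem 3.1] now gives
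$$\operatorname{Var}Z\le\sum_iE\Delta_i^2\le4nV+8VEZ\le20nV.$$

For (3), let $F(\lambda)=\log Ee^{\lambda Z}$ and $\chi(u)=1-e^u+ue^u$. The modified logarithmic Sobolev inequality [7, Theorem 6.6] states that
$$\big(\lambda F'(\lambda)-F(\lambda)\big)Ee^{\lambda Z}\le\sum_iE\big[e^{\lambda Z_i}\chi(\lambda\Delta_i)\big].\tag{5}$$
Because $\chi(u)\le u^2e^{|u|}/2$ and $|\Delta_i|\le2\max\{|Y|,W\}$,
$$\chi(\lambda\Delta_i)\le2\lambda^2\big(Y^2e^{2\lambda|Y|}+W^2e^{2\lambda W}\big).$$
For $\lambda V\le1/32$, direct integration and (4) give, respectively,
$$E'Y^2e^{2\lambda|Y|}\le\frac{2V}{(1-2\lambda V)^3}\le3V,\qquad E'W^2e^{2\lambda W}\le\frac{4VE'\Delta_i}{(1-4\lambda V)^3}\le6VE'\Delta_i.$$
Hence the right side of (5) is at most $\lambda^2V\sum_iE[e^{\lambda Z_i}(6+12\Delta_i)]$.

Jensen's inequality and $E'\Delta_i\ge0$ give $Ee^{\lambda Z_i}\le Ee^{\lambda Z}$. Also, $\Delta_ie^{\lambda Z_i}\le\Delta_ie^{\lambda Z}$ pointwise. Using $\sum_i\Delta_i\le Z$, we obtain
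$$\lambda F'-F\le\lambda^2V(6n+12F').$$
Dividing by $\lambda^2$ and integrating from zero yields $F/\lambda-EZ\le6nV\lambda+12VF$. Consequently,
$$F-\lambda EZ\le\frac{12V\lambda^2EZ+6nV\lambda^2}{1-12V\lambda}\le48nV\lambda^2.\qquad\blacksquare$$

## 4 Dirichlet Sequential Procedure

### 4.1 Description

As in [6], two independent streams of observations are used. The first generates candidates and the second assesses them. We set
$$n_k=2^k,\qquad\alpha_k=\frac{\alpha}{k(k+1)},\qquad R_k=\lceil1/\alpha_k\rceil-1.$$

**DSP:**

*Input:* $\epsilon\ge0$, $\alpha\in(0,1)$, nonnegative sequences $\{\tau_k\}$ and $\{\delta_k\}$, and a nonincreasing inflation factor $h\ge0$ with $h(n)\to0$.

*Output:* A solution $\hat x_{K(\epsilon)}$ with the interval $[0,\epsilon]$ on its gap.

0. (Initialization) Set $k=1$.
1. (Candidate) Solve (SP$_{n_k}$) with observations from the first stream. Call the solution $\hat x_k$.
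2. (Assessment) Compute $U_k=U(\hat x_k)$ from $n_k$ observations of the second stream, with parameters $\tau_k,\delta_k,R_k$.
3. (Stopping) If $U_k+h(n_k)\le\epsilon$, set $K(\epsilon)=k$ and $N(\epsilon)=n_k$, and stop.
4. (Update) Augment or redraw each sample according to any fixed schedule. Increase $k$ by one and return to step 1.

DSP uses fewer than $4N(\epsilon)$ observations in total.

### 4.2 Validity and Finite Stopping

Let $\mathcal E(\epsilon)$ be the event that DSP stops and returns a solution whose gap exceeds $\epsilon$.

**Theorem 5** *Assume (B1) and (B2).*

*(i) If $\delta_k\ge E(L-\tau_k)_+$ for all $k$, then $\Pr(\mathcal E(\epsilon))\le\alpha$ for every $\epsilon\ge0$.*

*(ii) If $\delta_k\ge E(L-\tau_k)_+$ for all large $k$, and $h>0$, then $\lim_{\epsilon\downarrow0}\Pr(\mathcal E(\epsilon))=0$.*

*(iii) If $\delta_k\to0$ and $\tau_k\log k/n_k\to0$, then $\Pr(K(\epsilon)<\infty)=1$ for every $\epsilon>0$.*

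**Proof.** (i), (ii) The candidate $\hat x_k$ is independent of the second stream and of the weights. By Proposition 2, $\Pr(U_k<\mu_{\hat x_k})\le\alpha_k$ whenever $\delta_k\ge E(L-\tau_k)_+$. Also,
$$\mathcal E(\epsilon)\subseteq\bigcup_{k:\,h(n_k)\le\epsilon}\{U_k<\mu_{\hat x_k}\}.$$
Since $\sum_{k\ge j}\alpha_k=\alpha/j$, part (i) follows. If $h>0$, the least index in the union tends to infinity as $\epsilon\downarrow0$. This proves (ii).

(iii) We may take $p\le2$. Write $\omega_i^r$ for the weights in replication $r$. If $E|\varphi(\xi)|^p<\infty$, the von Bahr–Esseen inequality [22] and a union bound give, for each $\gamma>0$,
$$\Pr\Big(\max_{r\le R_k}\Big|\frac1{n_k}\sum_{i=1}^{n_k}\omega_i^r\varphi(\xi^i)-E\varphi(\xi)\Big|>\gamma\Big)=O(R_kn_k^{1-p})\to0.\tag{6}$$

Put $\varphi_x=f(x,\cdot)-f(x^*,\cdot)$, so that $|\varphi_x|\le L\max\rho$. Take infima and suprema of $\varphi_x$ over small balls in $X$. By dominated convergence and compactness, this gives finitely many pairs $\varphi^-\le\varphi^+$ in $L^p$, with $E(\varphi^+-\varphi^-)\le\gamma$, such that each $\varphi_x$ lies between one pair. The weights are nonnegative, so the convergence in (6) holds uniformly over $\{\varphi_x\}$.

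The same argument with unit weights shows that $\mu_{\hat x_k}\to0$ in probability. Finally, $\max_r\omega_0^r=O_p(\log k)$, and (6) with $\varphi=1$ controls the normalizing sums. Substituting in (1) gives $U_k\to0$ in probability. Hence
$$\Pr(K(\epsilon)=\infty)\le\Pr(U_k+h(n_k)>\epsilon)\to0.\qquad\blacksquare$$

The hypotheses are easy to arrange, because $E(L-\tau)_+\le\tau^{1-p}E[L^p1\{L>\tau\}]$.

- If $EL^p\le M$ with $M$ and $p$ known, then $\tau_k=n_k^{1/p}$ and $\delta_k=M\tau_k^{1-p}$ satisfy (i) and (iii).
- If only $p$ is known, then $\tau_k=n_k^{1/p}$ and $\delta_k=\tau_k^{1-p}$ satisfy (ii) and (iii) for any $h>0$.
- If neither is known, then $\tau_k=\sqrt{n_k}$ and $\delta_k=1/k$ do the same, at a much larger sampling cost.

The proofs of (i) and (ii) apply to any candidates that are independent of the second stream and the weights.

### 4.3 Rate of Increase of $N(\epsilon)$

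From now on we assume (B3) and run DSP with $\tau_k=1$, $\delta_k=0$ and $h\equiv0$. Parts (i) and (iii) of Theorem 5 apply. For $\epsilon>0$, define the normalized deviations
$$g_x^\epsilon(\xi)=\frac{f(x^*,\xi)-f(x,\xi)+\mu_x}{\epsilon+\mu_x},$$
and put
$$\sigma_\epsilon^2=\max_xEg_x^\epsilon(\xi)^2,\qquad H_\epsilon=\max_x\frac{\rho(x,x^*)}{\epsilon+\mu_x},\qquad V_\epsilon=1+H_\epsilon+\sigma_\epsilon^2.$$
We have $\sigma_\epsilon\le H_\epsilon$ and $|g_x^\epsilon|\le\min\{1+H_\epsilon,2H_\epsilon\}$. Thus §3 applies with $V=V_\epsilon$. For all $x,y\in X$,
$$f(x,\cdot)-f(y,\cdot)=(\epsilon+\mu_y)(g_y^\epsilon-1)-(\epsilon+\mu_x)(g_x^\epsilon-1).\tag{7}$$

Next, define
$$w_\epsilon(n)=E\max_{x\in X}\frac1n\sum_{i=1}^n\omega_ig_x^\epsilon(\xi^i),\qquad\nu_\epsilon(t)=\min\{n\ge1:w_\epsilon(n)\le t\}.$$
The level $t=1$ has a direct meaning. By (7), $x^*$ is $\epsilon$-optimal for the sampling problem with probabilities proportional to $\omega_1,\dots,\omega_n$ exactly when $\max_x\sum_i\omega_ig_x^\epsilon(\xi^i)\le\sum_i\omega_i$.

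Averaging over the $n+1$ ways to delete a term shows that $w_\epsilon(n+1)\le w_\epsilon(n)$. The uniform law of large numbers gives $w_\epsilon(n)\to0$. For $0<\eta\le\epsilon$, comparison of denominators gives
$$w_\epsilon\le w_\eta\le(\epsilon/\eta)w_\epsilon,\qquad V_\epsilon\le V_\eta\le(\epsilon/\eta)^2V_\epsilon.\tag{8}$$
Below, $C$ denotes a universal constant, and $C_\theta,c_\theta$ denote positive constants that depend only on $\theta$.

**Theorem 6** *Assume (B1) and (B3), and let $\tau_k=1$, $\delta_k=0$ and $h\equiv0$. For all $\epsilon>0$ and $\alpha,\theta\in(0,1)$,*
$$EN(\epsilon)\le2\nu_{\theta\epsilon/3}(1-\theta)+C_\theta V_\epsilon\big[\log(1/\alpha)+\log\log(16V_\epsilon)\big].$$

**Proof.** Put $s=\theta/3$ and $\eta=s\epsilon$. Write $g_x=g_x^\eta$, $H=H_\eta$, $V=V_\eta$ and $v=192V/s^2$. Consider an iteration with $n=n_k\ge\nu_\eta(1-3s)$, and write $\hat x=\hat x_k$.

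For one replication in step 2, let
$$Z=\max_x\sum_{i=1}^n\omega_ig_x(\xi^i),\qquad Z'=-\sum_{i=1}^n\omega_ig_{\hat x}(\xi^i),\qquad S=\sum_{i=1}^n\omega_i.$$
We claim that each of the inequalities
$$Z\le(1-2s)n,\qquad Z'\le sn,\qquad H\omega_0\le sn,\qquad S\ge(1-s)n\tag{9}$$
fails with probability at most $e^{-n/v}$. For the first, use $EZ\le(1-3s)n$ and (3) with $\lambda=s/(96V)$. For the second, condition on $\hat x$ and use (2) with $\lambda=-s/(4V)$. The last two fail with probabilities at most $e^{-sn/V}$ and $e^{-s^2n/2}$.

Let $Z^0=\max_x\sum_ig_x(\xi^i)$, computed on the first stream. Jensen's inequality in the weights gives $Ee^{\lambda Z^0}\le Ee^{\lambda Z}$. Hence $Z^0\le(1-2s)n$ also fails with probability at most $e^{-n/v}$.

Suppose that this last inequality holds, and that (9) holds in all $R_k$ replications. Since $\hat x$ solves the sampling problem, $n\mu_{\hat x}\le(\eta+\mu_{\hat x})Z^0$. Therefore
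$$\eta+\mu_{\hat x}\le\eta/(2s)=\epsilon/2.$$
The triangle inequality gives $\rho(\hat x,y)\le H(\eta+\mu_{\hat x})+H(\eta+\mu_y)$. By (7), for every $y\in X$,
$$\begin{aligned}&\omega_0\rho(\hat x,y)+\sum_i\omega_i\big[f(\hat x,\xi^i)-f(y,\xi^i)\big]\\&\qquad\le(\eta+\mu_y)(H\omega_0+Z-S)+(\eta+\mu_{\hat x})(H\omega_0+Z'+S).\end{aligned}$$
By (9), the first term on the right is nonpositive. Since $s\le1/3$, we have $H\omega_0+Z'\le2sn\le S$, so the second term is at most $\epsilon S$. Dividing by $\omega_0+S$ shows that $U_k\le\epsilon$. We conclude that
$$\Pr(K(\epsilon)>k)\le(1+4R_k)e^{-2^k/v}\le\frac{5k(k+1)}\alpha e^{-2^k/v}.\tag{10}$$

Set $b=Cv[\log(1/\alpha)+\log\log(16v)]$. For $u=2^k/v\ge1$ we have $k+1\le(1+\log_2u)\log_2(2v)$. Hence, for $C$ large enough, the right side of (10) is at most $e^{-2^k/(2v)}$ whenever $2^k\ge b$. Let $k_0\ge1$ be the least integer with $2^{k_0}\ge\max\{\nu_\eta(1-\theta),b\}$. Then
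$$EN(\epsilon)\le2^{k_0}+\sum_{k\ge k_0}2^k\Pr(K(\epsilon)>k)\le2\nu_\eta(1-\theta)+2b+4v.$$
By (8), $v\le CV_\epsilon/\theta^4$, and the result follows. ■

We now evaluate the bound for three classes of programs. DSP need not be told which case applies.

**Corollary 7** *Under the hypotheses of Theorem 6, let $\Lambda=\log(1/\alpha)+\log\log(16V_\epsilon)$.*

*(i) If $X$ is finite, then $EN(\epsilon)\le CV_\epsilon(\log|X|+\Lambda)$.*

*(ii) If $P$ is supported on $\ell$ points, then $EN(\epsilon)\le CV_\epsilon(\ell+\Lambda)$.*

*(iii) If $X\subset\mathbb R^d$, $\rho(x,y)=\|x-y\|$ for some norm, and $\bar\rho=\max\rho$, then*
$$EN(\epsilon)\le C(1+H_\epsilon)^2\big[d+\log(1/\alpha)+\log\log\big(16(1+\bar\rho/\epsilon)\big)\big].$$

**Proof.** Take $\theta=1/2$ and $\eta=\epsilon/6$. In view of (8) and $H_\eta\le6H_\epsilon$, it suffices to bound $\nu_\eta(1/2)$.

(i) Bound the exponential of the maximum by a sum, and use (2) with $\lambda=1/(8V_\eta)$. This gives $w_\eta(n)\le8V_\eta\log|X|/n+1/4$.

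(ii) Let $p_a=P(\{a\})$ and $T_a=\sum_i\omega_i(1\{\xi^i=a\}-p_a)$ for each support point $a$. Then $\sum_i\omega_ig_x^\eta(\xi^i)=\sum_ag_x^\eta(a)T_a$ and $ET_a^2\le2np_a$. The Cauchy–Schwarz inequality gives $w_\eta(n)\le\sigma_\eta\sqrt{2\ell/n}$.

(iii) Let $r_j=2^j\eta$ for $0\le j\le J=\lceil\log_2(1+\bar\rho/\eta)\rceil$, and put
$$Z_{(j)}=\max_{x\in X,\ \rho(x,x^*)\le r_j}\ \frac1{r_j}\sum_i\omega_i\big[f(x^*,\xi^i)-f(x,\xi^i)+\mu_x\big].$$
If $j$ is the least index with $\rho(x,x^*)\le r_j$, then $r_j\le2(1+H_\eta)(\eta+\mu_x)$. Hence $nw_\eta(n)\le2(1+H_\eta)E\max_jZ_{(j)}$.

After symmetrization, and given the weights and observations, the process defining $Z_{(j)}$ has sub-Gaussian increments with scale $2(\sum_i\omega_i^2)^{1/2}\rho(x,y)/r_j$. Its index set can be covered by $(1+2/u)^d$ balls of radius $ur_j$. Dudley's entropy bound [7, Chapter 13] therefore gives $EZ_{(j)}\le C\sqrt{dn}$.

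Lemma 4 applies to each $Z_{(j)}$ with $V=2$. For $n\ge4096\log(J+2)$, using (3) with $\lambda=\sqrt{\log(J+2)/n}$ yields
$$w_\eta(n)\le C(1+H_\eta)\sqrt{\frac{d+\log(J+2)}n}.$$
Finally, $V_\epsilon\le(1+H_\epsilon)^2$ and $H_\epsilon\le\bar\rho/\epsilon$. ■

Two consequences can be compared with the $\epsilon^{-2}$ growth in [6].

First, suppose the optimum is unique and either of the following holds:

- $X$ is finite, and $\rho$ is a multiple of $1\{x\ne y\}$.
- $X$ is a polytope, $\Xi$ is finite, $f(\cdot,\xi)$ is piecewise linear and convex, and $\rho$ comes from a norm.

These correspond to the two families used in [6] to illustrate (A1). In both, $\mu_x\ge a\rho(x,x^*)$ for some $a>0$, so $V_\epsilon$ is bounded. Parts (i) and (ii) then give
$$\sup_{\epsilon>0}EN(\epsilon)<\infty.$$
The $U_k$ do not depend on $\epsilon$, so $N(\epsilon)\uparrow N(0)$ and $EN(0)<\infty$. Thus DSP can be run with $\epsilon=0$, and it returns an exactly optimal solution with probability at least $1-\alpha$.

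Second, suppose in (iii) that $\mu_x\ge a\|x-x^*\|^\gamma$ for some $a>0$ and $\gamma\ge1$. Then $H_\epsilon\le a^{-1/\gamma}\epsilon^{1/\gamma-1}$, and
$$EN(\epsilon)=O\big(\epsilon^{-2+2/\gamma}\log\log(1/\epsilon)\big).$$
Under quadratic growth, where (A1) typically fails, the rate is $\epsilon^{-1}\log\log(1/\epsilon)$.

## 5 Lower Bounds on the Sample Size

We now consider arbitrary rules. A rule may know $X$, $\Xi$ and $f$, and may randomize, but it learns about the distribution only through i.i.d. observations. It stops after $N$ observations and returns a point of $X$. We call it *$(\epsilon,\alpha)$-valid* if, under every distribution $Q$ on $\Xi$, the probability that it stops at a point that is not $\epsilon$-optimal for $Q$ is at most $\alpha$. Under (B3), DSP has this property. We write $Q[\varphi]$ for the mean of $\varphi$ under $Q$.

One case below needs the bound $\rho$ to be attained:

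(B4) For all $x,y\in X$ there are $\xi^+,\xi^-\in\Xi$ such that $f(y,\xi^+)-f(x,\xi^+)=\rho(x,y)$ and $f(\cdot,\xi^+)+f(\cdot,\xi^-)$ is constant on $X$.

This holds if $\rho$ vanishes on the diagonal and $\Xi$ contains every cost function allowed by (B3), as the functions $\pm\rho(x,\cdot)$ show. It also holds if $\rho$ comes from a norm and $\Xi$ contains all 1-Lipschitz linear costs.

**Theorem 8** *Assume (B1) and (B3). Consider any $(\epsilon,\alpha)$-valid rule, with $\epsilon>0$ and $\alpha<1/4$.*

*(i) Suppose $H_\epsilon\ge6$, and suppose that either $\sigma_\epsilon^2\ge12H_\epsilon$ or (B4) holds. Then*
$$E_PN\ge\frac{V_\epsilon}{160}\log\frac1{4\alpha}.$$

*(ii) For each $\theta\in(0,1)$ there are $c_\theta,C_\theta>0$ with the following property. Suppose $m\ge C_\theta V_\epsilon$ and $w_\epsilon(m)\ge1+\theta$. Draw $\zeta^1,\dots,\zeta^m$ independently from $P$, and let $Q$ give $\zeta^j$ probability $\omega_j/\sum_{i=1}^m\omega_i$. If the rule is run on observations from $Q$, then*
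$$\Pr(N\le c_\theta m)\le\alpha+\frac1{10},$$
*where the probability is over both $Q$ and the run.*

**Proof.** (i) We may assume $E_PN<\infty$, and we drop the index $\epsilon$. We construct distributions $Q_\pm$ and a point $x$ such that
$$Q_+[f(x^*,\cdot)-f(x,\cdot)]\ge3\epsilon,\qquad(Q_++Q_-)[f(y,\cdot)-f(x^*,\cdot)]\ge0\quad\text{for all }y.\tag{11}$$
Adding these inequalities gives
$$Q_+[f(y,\cdot)-f(x,\cdot)]+Q_-[f(y,\cdot)-f(x^*,\cdot)]\ge3\epsilon,$$
so no $y$ is $\epsilon$-optimal for both distributions. Hence, for one of them, say $Q$, the event $A$ that the rule stops at a point that is not $\epsilon$-optimal for $Q$ satisfies $\Pr_P(A)\ge1/2$ and $\Pr_Q(A)\le\alpha$.

Suppose first that $\sigma^2\ge12H$. Let $x$ attain $\sigma^2$, put $t=3/\sigma^2$, and set $dQ_\pm=(1\pm tg_x)\,dP$. Then $|tg_x|\le1/2$ and $Q_++Q_-=2P$. Also,
$$Q_+[f(x^*,\cdot)-f(x,\cdot)]=-\mu_x+3(\epsilon+\mu_x),$$
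so (11) holds. Moreover, $\mathrm{KL}(P\|Q_\pm)\le t^2\sigma^2=9/\sigma^2$.

The sequential change-of-measure inequality [13, Lemma 1] says that $E_PN\cdot\mathrm{KL}(P\|Q)$ is at least the divergence between Bernoulli laws with means $\Pr_P(A)$ and $\Pr_Q(A)$. That divergence is at least $\frac12\log\frac1{4\alpha}$. Thus $E_PN\ge\frac{\sigma^2}{18}\log\frac1{4\alpha}$, and $V\le1.2\,\sigma^2$ in this case.

Now suppose that $\sigma^2<12H$ and (B4) holds. Let $x$ attain $H$, put $t=3/H\le1/2$, and take $\xi^\pm$ from (B4) with $y=x^*$. Let $Q_\pm$ be the mixture of $P$, with weight $1-t$, and a point mass at $\xi^\pm$. The two expressions in (11) equal $-(1-t)\mu_x+3(\epsilon+\mu_x)$ and $2(1-t)\mu_y$, so (11) holds. Since $Q\ge(1-t)P$, Jensen's inequality gives
$$\alpha\ge E_P\big[1_A(1-t)^N\big]\ge\tfrac12(1-t)^{2E_PN}\ge\tfrac12e^{-4tE_PN}.$$
Thus $E_PN\ge\frac H{12}\log\frac1{2\alpha}$, and $V\le(13+\frac16)H$ in this case.

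(ii) The idea is that $Q$ has a solution much better than $x^*$, but a short run reveals too little to find one.

By (8), $w_\eta(m)$ is continuous in $\eta$, and it tends to zero as $\eta\to\infty$. Choose $\eta\ge\epsilon$ with $w_\eta(m)=1+\theta$. Write $g_x=g_x^\eta$, $V=V_\eta\le V_\epsilon$ and $s=\theta/4$, and let
$$S=\sum_{j=1}^m\omega_j,\qquad M(x)=\sum_{j=1}^m\omega_jg_x(\zeta^j),\qquad Z=\max_xM(x).$$
Then $EZ=(1+4s)m\le2m$, so Lemma 4 applies.

Put $q=e^{-24/s}$ and $c=q/(1-q)$. Given $(\omega,\zeta)$, draw i.i.d. labels $J_1,J_2,\dots$ with probabilities $\omega_j/S$, and an independent Poisson variable $T$ with mean $cS$. Run the rule on $\zeta^{J_1},\zeta^{J_2},\dots$. Let $\tilde x$ be its output if $N\le T$, and let $\tilde x=x^*$ otherwise.

Let $b_j$ count the occurrences of $j$ among $J_1,\dots,J_T$, and let $I=\{j:b_j\ge1\}$. Given $\omega$, the $b_j$ are independent Poisson variables with means $c\omega_j$. Unconditionally they are i.i.d. with $\Pr(b_j\ge k)=q^k$, and they are independent of $\zeta$.

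Let $\mathcal D$ be generated by $T$, the labels $J_1,\dots,J_T$, the atoms $\zeta^j$ with $j\in I$, and the rule's own randomization. Then $\tilde x$ is $\mathcal D$-measurable. The likelihood of $\omega$ is proportional to $\prod_je^{-c\omega_j}\omega_j^{b_j}$. Hence, given $\mathcal D$, the $\omega_j$ are independent gamma variables with shapes $1+b_j$ and rate $1+c$. The atoms outside $I$ remain i.i.d. from $P$ and independent of $\omega$.

Set $\lambda=s/(20V)$ and $u=\lambda/(1+c)$. Applying (2) to the atoms outside $I$ gives
$$E\big[e^{\lambda M(\tilde x)}\mid\mathcal D\big]\le e^{2mV\lambda^2}\prod_{j\in I}\big(1-ug_{\tilde x}(\zeta^j)\big)^{-(1+b_j)}.\tag{12}$$
Let $B_1,\dots,B_m$ be new independent variables, equal to $3$ with probability $1/3$ and to $0$ otherwise. For $|y|\le1/2$,
$$(1-y)^{-1}\le1+y+\tfrac32y^2+\tfrac32y^3\le Ee^{yB_1}.$$
By Jensen's inequality, $(1-y)^{-a}\le Ee^{ayB_1}$ for all $a\ge1$. Insert this bound in (12), replace $\tilde x$ by a maximum over $x$, and take expectations. The result is
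$$Ee^{\lambda M(\tilde x)}\le e^{2mV\lambda^2}E\exp\Big(\max_x\sum_ja_jg_x(\zeta^j)\Big),\qquad a_j=u(1+b_j)B_j1\{b_j\ge1\}.$$

The vector $a$ is independent of $\zeta$, and $0\le a_j\le6\lambda b_j$. Moreover, $b_j$ has the distribution of $\lfloor s\omega_j/24\rfloor$. By Lemma 3, replacing each $a_j$ by $\lambda s\omega_j/4$ can only increase the last expectation. Then (3) gives
$$Ee^{\lambda M(\tilde x)}\le e^{2mV\lambda^2}Ee^{\lambda sZ/4}\le\exp\big(\lambda sm/2+5mV\lambda^2\big).$$
It follows that $\Pr(M(\tilde x)\ge sm)\le e^{-s^2m/(80V)}$.

Chebyshev's inequality, with Lemma 4 and $\operatorname{Var}T=mc(1+c)$, gives
$$\Pr\big(Z<(1+3s)m\big)\le\frac{20V}{s^2m},\qquad\Pr(|S-m|>sm)\le\frac1{s^2m},\qquad\Pr\Big(T<\frac{cm}2\Big)\le\frac4{qm}.$$
If $C_\theta$ is large enough, these four exceptional events have total probability at most $1/10$.

Outside them, $M(\tilde x)\le S\le Z$. Let $x$ attain $Z$. By (7),
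$$\begin{aligned}S\cdot Q[f(\tilde x,\cdot)-f(x,\cdot)]&=(\eta+\mu_x)(Z-S)+(\eta+\mu_{\tilde x})(S-M(\tilde x))\\&\ge\eta\big(Z-M(\tilde x)\big)\ge\eta(1+2s)m>\epsilon S.\end{aligned}$$
So $\tilde x$ is not $\epsilon$-optimal for $Q$. If also $N\le cm/2$, then $N\le T$, and the rule has returned $\tilde x$. By validity, such an error has probability at most $\alpha$. This proves (ii) with $c_\theta=c/2$. ■

To combine the two parts, suppose the hypotheses of (i) hold and $\alpha\le1/8$. Take $m=\nu_\epsilon(1+\theta)-1$. If $m\ge C_\theta V_\epsilon$, part (ii) applies. Otherwise, $\nu_\epsilon(1+\theta)$ is absorbed by the bound in (i). Thus, either at $P$ or on average over $Q$, every valid rule has expected sample size at least
$$c_\theta\big[\nu_\epsilon(1+\theta)+V_\epsilon\log(1/\alpha)\big].\tag{13}$$

The bounds in (13) and Theorem 6 differ in three respects.

- Theorem 6 has an iterated logarithm. Such terms are unavoidable in tests for the sign of a mean [9], but we do not prove this one necessary.
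- The first term of (13) is a bound at random programs generated from $P$, which may be harder than $P$ itself.
- The arguments of $\nu$ have slack around $\epsilon$ and around the level one. We do not claim that this always costs only a constant factor.

The slack does cost only a constant factor, as $\epsilon\downarrow0$, if $X$ is finite and two optimal solutions have a cost difference with positive variance. In that case the central limit theorem gives $\nu_\epsilon(t)\sim\kappa/(t\epsilon)^2$ for some $\kappa>0$.

All three differences disappear for finite $X$ and small $\alpha$. Suppose the hypotheses of Theorem 8(i) hold, $\alpha\le1/8$, and $1/\alpha\ge|X|\log(16V_\epsilon)$. By Corollary 7(i), the expected sample size of DSP at $P$ is then within a universal constant factor of that of every valid rule.

Theorem 8 also shows that a guarantee at fixed $\epsilon$ requires some prior information, in the spirit of Bahadur and Savage [3]. Take $X=\{0,1\}$, $f(x,\xi)=x\xi$ and $\Xi=[-B,B]$, with $\rho=B\,1\{x\ne y\}$. Then (B4) holds and $H_\epsilon=B/(\epsilon+|E\xi|)$. Letting $B\to\infty$ shows that a rule that is valid for all bounded distributions, with $\alpha<1/4$, has infinite expected sample size at each of them. All of these programs satisfy (A1) [20].

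## 6 Conclusions

Random reweighting extends the fixed-width guarantee of [6] beyond (A1) to i.i.d. programs satisfying (B1) and (B2). Given a tail bound, it makes the guarantee hold at every width. Under a known uniform bound on cost differences, the reweighted problem also yields upper and lower bounds on the sample size, which agree in the sense described in §5.

We have not optimized the constants or tested the procedure numerically. Iteration $k$ evaluates (1) up to about $k^2/\alpha$ times, although it can be abandoned as soon as one value exceeds $\epsilon$. Reducing this number and allowing variance reduction are natural next steps.
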